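\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{method}{Method}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\flr}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight Time Complexities at Every Confidence Level in Parallel Stochastic Optimization with Arbitrary Computation Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tyurin (2025) found the optimal time in which workers with arbitrary time-varying speeds reach an $\eps$-stationary point in expectation. Under the same assumptions, we determine the optimal time for every failure probability $\delta\le1/e$ and every sufficiently small $\eps$. The bounds cover all randomized algorithms and match up to universal constants. Two tasks separate at high confidence. To \emph{visit} a stationary point, the batch size $\sigma^2/\eps$ must grow by the additive term $\sigma^2\log(1/\delta)/(L\Delta)$, for both homogeneous and heterogeneous data. To \emph{return} one, a second phase is unavoidable. We characterize its duration for arbitrary dynamics with homogeneous data, and for constant speeds with heterogeneous data. For one worker and every noise level, the optimal number of stochastic gradients is of order
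\[
\frac{L\Delta}{\eps}+\frac{\sigma^2L\Delta}{\eps^2}+\log\frac1\delta\left[\frac{\sigma^2}{\eps}\Big(1+\log\min\Big\{\frac{L\Delta}{\eps},\log\frac1\delta\Big\}\Big)^2+\frac{\sqrt{L\Delta/\eps}}{\log(1+L\Delta/\sigma^2)}\right].
\]
\end{abstract}

\section{Introduction}

Large models are trained on devices that slow down, disconnect and come back. The universal computation model of Tyurin \cite{T25} describes such behavior, and its time complexities are known for guarantees in expectation. An expensive run, however, is usually made once, and it has to deliver one good point by a deadline. We ask how late the deadline must be for this to happen with probability $1-\delta$.

\subsection{Problem setup}

There are $n$ workers and an objective $f:\R^d\to\R$. A point $x$ is \emph{$\eps$-stationary} if $\norm{\nabla f(x)}^2\le\eps$. We keep the assumptions of \cite{T25}, with $\sigma>0$.

\begin{assumption}\label{as:f}
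$\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}[Homogeneous setup]\label{as:hom}
All workers use one stochastic gradient $g(x;\xi)$, with mean $\nabla f(x)$ and $\E\norm{g(x;\xi)-\nabla f(x)}^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Heterogeneous setup]\label{as:het}
$f=\frac1n\sum_if_i$, and worker $i$ uses $g_i(x;\xi)$, with mean $\nabla f_i(x)$ and $\E\norm{g_i(x;\xi)-\nabla f_i(x)}^2\le\sigma^2$.
\end{assumption}

Each computation uses a fresh independent sample whose law does not depend on time. An instance is \emph{admissible} if it satisfies Assumption~\ref{as:f} and the assumption of the setup under discussion.

\subsection{Related work}

\textbf{Oracle complexity with one worker.} At constant confidence the complexity is $\Theta(L\Delta/\eps+\sigma^2L\Delta/\eps^2)$ \cite{CDHS,ACD}. Ghadimi and Lan \cite{GL} raise the confidence by repetition and validation, which multiplies the leading term by $\log(1/\delta)$. Clipped and normalized methods depend polylogarithmically on $1/\delta$ without light tails \cite{CM,NNEN,HFH}. For sub-Gaussian noise the confidence term is additive \cite{LNNEN}. The guarantees in \cite{CM,NNEN,HFH,LNNEN} bound gradient norms averaged along the trajectory.

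\textbf{Time complexities.} The optimal times for constant speeds are due to Tyurin and Richt\'arik \cite{TR}. Tyurin \cite{T25} extended them to arbitrary dynamics, with lower bounds for zero-respecting algorithms. His heterogeneous lower bounds use time-dependent oracles. They either lose logarithms (Theorem~6.1 there) or build the functions from the oracle noise (Theorem~6.2). Later work gave other optimal methods \cite{M26} and treated heavy-tailed noise \cite{WL}. Sokolov, Tyurin and Richt\'arik \cite{STR} prove a high-probability time bound for the best iterate, for constant speeds and with logarithmic factors suppressed. We know of no earlier matching bounds in $\delta$ for returning a point, even with one worker.

\textbf{Finding a good coin.} Our squared logarithm has a precedent. Finding a good coin in an infinite supply needs a fixed budget of order $\log(1/\delta)(\log\log(1/\delta))^2$ tosses. Grossman and Moshkovitz \cite{GM} proved the upper bound, and Gong and Sellke \cite{GS} the lower bound. We take from \cite{GS} the idea of an adversary who slowly degrades whatever the algorithm keeps testing.

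\section{Contributions}

$\spadesuit$ We extend both main results of \cite{T25} to every confidence level (part (a) of Theorems~\ref{th:low}, \ref{th:up}, \ref{th:lowhet} and \ref{th:uphet}). At high accuracy, the time found there already suffices to visit a stationary point with failure probability $e^{-L\Delta/\eps}$. For smaller $\delta$ we find the optimal batch size.

$\clubsuit$ We prove that returning a stationary point is harder than visiting one. In the homogeneous setup we determine the optimal time for arbitrary dynamics (part (b) of Theorems~\ref{th:low} and \ref{th:up}). It depends on a new functional of the dynamics, a sum of \emph{logarithms} of batch sizes.

$\diamondsuit$ Our hard instances have fixed functions and time-independent oracles. At $\delta=1/e$ they give the heterogeneous lower bound of \cite{T25} with no logarithmic loss and with functions that do not depend on the noise.

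$\heartsuit$ We find another obstruction at low noise (Theorem~\ref{th:cliff}). It completes the one-worker complexity for all $\sigma>0$ (Example~\ref{ex:one}).

\section{Universal Computation Model}

As in \cite{T25}, worker $i$ has a locally integrable power $v_i\ge0$, and a stochastic gradient costs one unit of work. Let $V_i(t)=\int_0^tv_i$. At most $N_i(s,t)=\flr{V_i(t)-V_i(s)}$ computations of worker $i$ fit into $[s,t]$. All results hold for arbitrary $v_i$ unless stated otherwise.

In the heterogeneous setup, a \emph{split} is any $\pi\in\R_+^n$ with $\frac1n\sum_i\pi_i=1$. In the homogeneous setup, the only split is $(1,\dots,1)$. Put $B^\pi(s,t)=\sum_i\pi_i^2N_i(s,t)$, and define the \emph{effective batch}
\[
B(s,t)=\min_\pi B^\pi(s,t)=\begin{cases}\sum_iN_i(s,t)&\text{(homogeneous)},\\ n^2/\sum_iN_i(s,t)^{-1}&\text{(heterogeneous)}.\end{cases}
\]
The second expression is zero if some $N_i(s,t)=0$. The effective batch is superadditive over adjacent intervals, and it is either zero or at least one. The usual average of the gradients computed at one point during $[s,t]$ has variance at most $\sigma^2/B(s,t)$. For heterogeneous data this is the average of the workers' means.

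For $S\ge0$, the recursion of \cite{T25} reads
\[
t_0(S)=0,\qquad t_k(S)=\min\{t\ge t_{k-1}(S):B(t_{k-1}(S),t)\ge\max\{S,1\}\}.
\]
We need a second quantity. For $R>0$ and $\log_+=\max\{\log,0\}$, let
\begin{align*}
H_R(s,t)&=\max_{r\ge1,\ s=s_0\le\dots\le s_r=t}\ \sum_{k=1}^r\log_+\frac{B(s_{k-1},s_k)}{R},\\
\mathcal C(s;R,J)&=\inf\{t\ge s:H_R(s,t)\ge J\}.
\end{align*}
The maximum exists because the sum takes finitely many values. Minima and infima of empty sets are $\infty$, and $\mathcal C(\infty;R,J)=\infty$. Replacing $B$ by $B^\pi$ defines $H^\pi_R$ and $\mathcal C^\pi$.

\section{Preliminaries}

An algorithm performs a sequence of actions at nondecreasing times. It may start a computation on an idle worker at any point, or stop a computation. A computation that worker $i$ starts at time $s$ is \emph{due} at the first $u$ with $V_i(u)-V_i(s)=1$. It is delivered then unless it was stopped. Actions are measurable functions of a random seed and the delivered gradients. The algorithm is defined in every dimension and may know all parameters and all $V_i$. This includes Protocol~2 of \cite{T25}.

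A coordinate is \emph{discovered} once it is nonzero in a delivered gradient. An algorithm is \emph{zero-respecting} if its points are supported on discovered coordinates. We use this class only as an intermediate step.

\begin{definition}
An algorithm \emph{visits} an $\eps$-stationary point by time $t$ if a computation at such a point is delivered by time $t$. It \emph{returns} one at time $t$ if the single point that it outputs at time $t$ is $\eps$-stationary.
\end{definition}

Throughout, $0<\delta\le1/e$ and
\[
K=\frac{L\Delta}{\eps},\quad \Lambda=\log\frac1\delta,\quad J=1+\log\min\{K,\Lambda\},\quad
S=\frac{\sigma^2}{\eps}\Big(1+\frac\Lambda K\Big),\quad R=\frac{\sigma^2}{\eps}\Lambda J.
\]
Set $\nu=1$ in the homogeneous setup and $\nu=n$ in the heterogeneous one, and let $\bar S=S+\nu^2\Lambda/\sqrt K$. The symbols $c,C,c_j,C_j$ denote positive universal constants, and $c,C$ may change from line to line. As in the lower bounds of \cite{T25}, we assume that $K$ exceeds a large universal constant. The \emph{high-accuracy regime} is
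\begin{equation}\label{eq:regime}
\eps\le\sigma^4/(\nu^4L\Delta).
\end{equation}
This condition does not involve $\delta$ or the dynamics. It implies $\bar S\le2S$ and $\sigma^2\ge64\nu^2\eps$.

\section{Homogeneous Setup}

\begin{theorem*}[Informal version of Theorem~\ref{th:low}]
Visiting a stationary point takes as long as $\Omega(K)$ rounds with batch $\Omega(S)$. Returning one takes further rounds, with batches $B_k$ such that $\sum_k\log_+(B_k/(cR))=\Omega(J)$.
\end{theorem*}

\begin{theorem}\label{th:low}
Consider the homogeneous setup and any randomized algorithm.
\begin{enumerate}
\item[(a)] Let $t<t_{\flr{c_1K}}(c_2S)$. On some admissible instance, with probability greater than $\delta$, the algorithm visits no $\eps$-stationary point by time $t$.
\item[(b)] Let $\sigma^2\ge64\eps$ and $t<\mathcal C\big(t_{\flr{c_1K}}(c_2S);\,c_2R,\,\flr{c_1J}\big)$. On some admissible instance, with probability greater than $\delta$, its output at time $t$ is not $\eps$-stationary.
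\end{enumerate}
The bound in (a) also applies to returning a point, for all $\sigma>0$.
\end{theorem}

The next bound matters outside the regime \eqref{eq:regime}.

\begin{theorem}\label{th:cliff}
The conclusions of Theorem~\ref{th:low}(a) and (b) also hold whenever
\[
\sum_iN_i(0,t)\le\frac{c_3\Lambda\sqrt K}{\log(1+L\Delta/\sigma^2)}.
\]
\end{theorem}

\subsection{Optimal algorithm}

Our method collects batches like Rennala SGD \cite{TR} and takes normalized steps. It then runs a version of successive halving \cite{KKS} whose elimination ratios follow the dynamics. All gradient estimates come from Lemma~\ref{lem:est}.

\begin{method}[Search and Select]\label{meth}\leavevmode
\begin{enumerate}
\item \emph{Search.} Let $x^0=0$, and let $T\in[128K,256K)$ be a power of two. For $k=0,\dots,T-1$, run all workers at $x^k$ until the effective batch reaches $\max\{C_2\bar S,1\}$. Stop them, form an estimate $\hat g^k$, and set $x^{k+1}=x^k-\frac{\sqrt\eps}{8L}\,\hat g^k/\norm{\hat g^k}$, with $0/0=0$.
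\item \emph{List.} If $\Lambda\ge K$, list $x^0,\dots,x^{T-1}$ and put $m_0=T$. Otherwise list $m_0$ independent uniform draws from these points, where $m_0\in[16\Lambda,32\Lambda)$ is a power of two.
\item \emph{Select.} Take a partition attaining $H_{C_2R}$ between the end of the search and the deadline. In each interval with effective batch $B_k\ge C_2R$, divide the computations evenly among the listed points. Keep the fraction $1/\varrho_k$ with the smallest estimated gradient norms, and at least one point. Here $\varrho_k$ is the least power of two greater than $B_k/(C_2R)$. When one point remains, output it.
\end{enumerate}
\end{method}

\begin{theorem}\label{th:up}
On every admissible homogeneous instance, with probability at least $1-\delta$, Method~\ref{meth}
\begin{enumerate}
\item[(a)] visits an $\eps$-stationary point by time $t_{\ceil{C_1K}}(C_2\bar S)$;
\item[(b)] returns one at any given deadline $t>\mathcal C\big(t_{\ceil{C_1K}}(C_2\bar S);\,C_2R,\,C_1J\big)$, provided that $\sigma^2\ge\eps$.
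\end{enumerate}
\end{theorem}

Under \eqref{eq:regime}, Theorems~\ref{th:low} and \ref{th:up} differ only by universal constants in their arguments. This is the sense of tightness used in \cite{T25}. If $\flr{c_1J}=0$, then $R=O(KS)$, and by superadditivity the selection fits into $O(K)$ more search rounds. The search needs no knowledge of the $V_i$. The selection uses them to plan its rounds.

\begin{example}[Fixed Computation Model]\label{ex:fixed}
Let $v_1\ge\dots\ge v_n>0$ be constant, assume \eqref{eq:regime}, and put $\tau(b)=\min_{m\le n}(b+m)/\sum_{i\le m}v_i$. The optimal time is $\Theta(K\tau(S))$ for visiting and
\[
\Theta\Big(K\tau(S)+\min_{1\le h\le J}\frac Jh\,\tau(Re^h)\Big)
\]
for returning. For unit speeds the latter is $\Theta\big(K+\frac{\sigma^2}{n\eps}(K+\Lambda J^2)\big)$.
\end{example}

\begin{example}[One Worker, All Noise Levels]\label{ex:one}
Let $n=1$, with any $v_1$ and any $\sigma>0$. The optimal time for returning is the first time at which $V_1$ reaches $N_*$, where
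\[
N_*=\Theta\Big(K+\frac{\sigma^2}{\eps}K+\frac{\sigma^2}{\eps}\Lambda J^2+\frac{\Lambda\sqrt K}{\log(1+L\Delta/\sigma^2)}\Big).
\]
For visiting, the same holds with $J^2$ replaced by $1$.
\end{example}

For instance, take one worker, $\delta=e^{-K}$, and $\eps$ as in \eqref{eq:regime}. Then returning a stationary point costs $\Theta(\log^2K)$ times as many gradients as visiting one.

\section{Heterogeneous Setup}

The effective batch is now harmonic, and the lower bounds keep their form.

\begin{theorem}\label{th:lowhet}
Theorem~\ref{th:low}(a) holds in the heterogeneous setup, for both visiting and returning. If $\sigma^2\ge64n^2\eps$, then Theorem~\ref{th:low}(b) holds with $\mathcal C^\pi$ in place of $\mathcal C$, for every split $\pi$.
\end{theorem}

For $\delta=1/e$, the proof of part (a) gives more in both setups. On a fixed admissible instance, with probability at least $0.9$, all points of a zero-respecting algorithm up to time $t$ satisfy $\norm{\nabla f}^2\ge4\eps$. This implies the expectation bounds of \cite[Theorems 5.1, 6.1 and 6.2]{T25}, up to the values of the constants.

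\subsection{Optimal method}

We use Method~\ref{meth} with the harmonic stopping rule of Malenia SGD \cite{TR}. During selection, each worker divides its own computations evenly among the listed points.

\begin{theorem}\label{th:uphet}
Theorem~\ref{th:up} holds in the heterogeneous setup, with the condition $\sigma^2\ge n^2\eps$ in part (b).
\end{theorem}

Under \eqref{eq:regime}, the bounds for visiting match for all dynamics. The bounds for returning match in the following case.

\begin{example}[Fixed Computation Model, Heterogeneous Data]\label{ex:het}
For constant $v_i>0$ and under \eqref{eq:regime}, the optimal time for returning is
\[
\Theta\Big(K\max_i\frac1{v_i}+\frac{\sigma^2}{n^2\eps}(K+\Lambda J^2)\sum_i\frac1{v_i}\Big).
\]
For visiting, replace $J^2$ by $1$.
\end{example}

\section{Conclusion}

At high confidence, the recursion of \cite{T25} with a larger batch describes the time needed to visit a stationary point. Naming such a point requires a second phase, governed by $H_R$. We leave three questions open: the optimal time for general dynamics outside \eqref{eq:regime}, the optimal returning time for heterogeneous data with general dynamics, and optimal selection when the $V_i$ are unknown.

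\appendix

\section{Proof Techniques}

Replacing $f(x)$ by $(L/\eps)f(\sqrt\eps\,x/L)$, we assume in all proofs that $L=\eps=1$ and $\Delta=K$. Thus $\sigma^2$ now stands for $\sigma^2/\eps$.

\textbf{Homogeneous setup.} The search produces a list whose average gradient norm is small. Selection takes up to $O(J)$ rounds, and noise can raise this average in each of them. We control all rounds with one exponential moment and the Cauchy--Schwarz inequality.

For the lower bound, a probabilistic zero-chain in the style of \cite{CDHS,ACD} delays the algorithm for $\Omega(K)$ rounds. Behind it is a row of candidate stationary points, which we call \emph{doors}. Door $a$ has an unknown slope $\theta_a$. An auxiliary process raises $\sqrt{\theta_a}$ with the logarithm of the effort spent on door $a$. Effort is discounted by about $e^{-2H_R}$, which makes the argument work for large parallel bursts and for long computations. A change of measure then replaces the process by one fixed function.

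\textbf{Heterogeneous setup.} Each link of the chain is shared among the workers according to the optimal split for its time window. When $\Lambda<K$, a link has many coordinates and opens only after a majority of them are discovered. With high probability, no link then opens ahead of its window.

\section{Proof of Theorems~\ref{th:up} and \ref{th:uphet}}\label{sec:up}

Put $\phi(r)=\nu^{-2}\log(1+\nu^2r^2/\sigma^2)$ and $\kappa=\max_{1\le r\le\sqrt K}r/\phi(r)$. Concavity and the inequality $\log(1+x)\ge x/(1+x)$ give
\begin{equation}\label{eq:phi}
\phi(ar)\ge a^2\phi(r)\quad(0\le a\le1),\qquad \kappa\le\sigma^2+\nu^2\sqrt K,\qquad 1/\phi(1)\le\sigma^2+\nu^2.
\end{equation}

\textbf{Step 1: Search.} Let $\lambda=\Lambda/K$. We use only that each round has effective batch $B\ge C_2(\sigma^2+\lambda\kappa)$, which holds by \eqref{eq:phi}. Put $g^k=\nabla f(x^k)$, $G=\sqrt{2T}$, $e_k=\min\{\norm{\hat g^k-g^k},G\}$ and $r_0=1/64$.

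Let $c$ be the constant of Lemma~\ref{lem:est}. For large $C_2$, \eqref{eq:phi} and $G\le23\sqrt K$ give $cB\phi(r)\ge\lambda r$ on $[r_0,G]$. So, conditionally on the past,
\[
\E e^{\lambda e_k}\le e^{\lambda r_0}+\lambda\int_{r_0}^\infty C\Big(\frac{\sigma^2}{Br^2}\Big)^{3/4}dr\le e^{\lambda r_0}+\lambda r_0\le e^{\lambda/32}.
\]
Hence $\sum_{k<T}e_k\le T/16$, except with probability $e^{-\lambda T/32}\le e^{-4\Lambda}$. Assume this event.

The inner product of $g^k$ with $\hat g^k/\norm{\hat g^k}$ is at least $\norm{g^k}-2\min\{\norm{\hat g^k-g^k},\norm{g^k}\}$. Therefore, whenever $\norm{g^k}\le G$,
\[
f(x^{k+1})\le f(x^k)-\tfrac18\norm{g^k}+\tfrac14e_k+\tfrac1{128}.
\]
Since $\norm{\nabla f}^2\le2(f-\inf f)$, induction gives $f(x^k)-\inf f\le T$ and $\norm{g^k}\le G$ for all $k\le T$. Summing yields
\[
\frac1T\sum_{k<T}\norm{g^k}\le\frac{8K}T+\frac18+\frac1{16}\le\frac14.
\]
The search ends at time $t_T(C_2\bar S)$. This proves (a).

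\textbf{Step 2: The list.} For a listed point $x$, let $u(x)=\min\{\norm{\nabla f(x)},1\}$. By Hoeffding's inequality, the mean of $u$ over the initial list is at most $1/2$, except with probability $e^{-2\Lambda}$. Also $m_0\le256\min\{K,\Lambda\}$, so $\log_2m_0\le8J$.

\textbf{Step 3: Selection.} Consider any rounds whose list sizes $m_0>m_1>\dots>m_r=1$ are powers of two and whose effective batches satisfy
\begin{equation}\label{eq:sel}
B_k\ge\max\Big\{\nu^2m_{k-1},\ C_3\frac{m_{k-1}}{m_k}\frac{\Lambda J}{\phi(1)}\Big\}.
\end{equation}
In the heterogeneous setup each worker has at least $B_k/n^2$ computations. So in both setups each listed point receives an effective batch $b_k\ge B_k/(2m_{k-1})$.

Let $\hat u=\min\{\norm{\hat g},1\}$. For $0<\eta\le1$, Lemma~\ref{lem:est} and \eqref{eq:phi} give $\Prob(|\hat u-u|>\eta)\le Ce^{-cb_k\phi(1)\eta^2}$. Since $|\hat u-u|\le1$, a smaller constant $c$ gives $\E\exp(cb_k\phi(1)(\hat u-u)^2)\le e$, conditionally on the past.

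Let $E_k$ be the sum of $(\hat u-u)^2$ over the list in round $k$. There are at most $2m_0$ estimates in total, each from fresh samples. By Markov's inequality, except with probability $e^{-2\Lambda}$,
\[
\sum_kb_kE_k\le\frac{2m_0+2\Lambda}{c\,\phi(1)}\le\frac{C\Lambda}{\phi(1)}.
\]
In round $k$, the mean of $\hat u$ over the survivors is at most its mean over the old list. On each of these two lists, the mean of $|\hat u-u|$ is at most $\sqrt{E_k/m_k}$. So over all rounds the mean of $u$ grows by at most
\[
2\sum_k\sqrt{\frac{E_k}{m_k}}\le2\Big(\sum_kb_kE_k\Big)^{1/2}\Big(\sum_k\frac1{b_km_k}\Big)^{1/2}\le2\Big(\frac{C\Lambda}{\phi(1)}\cdot\frac{2r\phi(1)}{C_3\Lambda J}\Big)^{1/2}\le\frac14,
\]
because $r\le8J$ and $C_3$ is large. The output has $u\le3/4$, so it is stationary. The total failure probability is at most $e^{-4\Lambda}+2e^{-2\Lambda}\le\delta$.

In Method~\ref{meth}, $2\le m_{k-1}/m_k\le2B_k/(C_2R)$. If $\sigma^2\ge\nu^2$, then $R\ge\max\{\nu^2\Lambda,\Lambda J/(2\phi(1))\}$, so \eqref{eq:sel} holds for large $C_2$. Finally, $\sum_k\log\varrho_k\ge C_1J\ge\log m_0$, so one point remains by the deadline. This proves (b). \qed

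\section{Proof of Theorems~\ref{th:low} and \ref{th:lowhet}}

We construct finite families of instances as in Lemma~\ref{lem:rot}, with no public coordinates. We show that every randomized zero-respecting algorithm is left with gradient norm at least one, on some member, with probability at least $e^{-3\Lambda/4}$. Since $e^{-3\Lambda/4}>\delta$, that lemma then proves the theorems. The constant $c_1$ is chosen first, and $c_2$ after it.

Fix smooth functions on $\R$ with the following properties.
\begin{itemize}
\item $\Psi$ is nondecreasing, $\Psi=0$ on $(-\infty,1]$, and $\Psi=1$ on $[2,\infty)$.
\item $\Phi=0$ on $(-\infty,-2]$, $0\le\Phi'\le1$, $\Phi'=1$ on $[-1,2]$, and $\Phi'=0$ on $[3,\infty)$. Thus $0\le\Phi\le5$.
\item $P=0$ on $[0,\infty)$, $-1\le P'\le0$, and $P'=-1$ on $(-\infty,-1]$.
\end{itemize}
Let $\Upsilon(a,b)=P(b)-\Psi(a)\Phi(b)$. Both of its partial derivatives are nonpositive, and
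\begin{equation}\label{eq:link}
\partial_b\Upsilon(a,b)\le-1\quad(a\ge2,\ b\le2),\qquad \nabla\Upsilon(a,0)=0\quad(a\le1).
\end{equation}

\subsection{Part (a)}

\textbf{Step 1: The chain.} Let $K_0=\flr{c_1K}$ and $t_k=t_k(c_2S)$. For an integer $D$ chosen below, put $\mathbf e=D^{-1/2}(1,\dots,1)\in\R^D$ and
\[
\rho(x)=\ip x{\mathbf e}+1-\sqrt{1+\norm{x_\perp}^2},\qquad x_\perp=x-\ip x{\mathbf e}\mathbf e.
\]
Then $\rho(0)=0$, $\ip{\nabla\rho}{\mathbf e}=1$, $\norm{\nabla\rho}\le\sqrt2$, $\norm{\nabla^2\rho}\le1$, and $|\ip{\nabla\rho(x)}x-\rho(x)|\le1$. If $x$ has at most $D/2$ nonzero entries, then $\ip x{\mathbf e}\le\norm{x_\perp}$, and so $\rho(x)\le1$.

For \emph{nodes} $x_1,\dots,x_{K_0}\in\R^D$, write $\rho_k=\rho(x_k)$ and $\rho_0=2$, and define
\[
F(x)=\sum_{k=1}^{K_0}\Upsilon(\rho_{k-1},\rho_k).
\]
The even-numbered links act on disjoint variables, and so do the odd-numbered links. Hence $F$ is $O(1)$-smooth. Also $F(0)-\inf F\le5K_0$. The quantity $\ip{\nabla F(x)}x$ is bounded below, because $\Psi'$ and $\Phi'$ have compact support and $bP'(b)\ge0$.

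If some $\rho_k<2$, take the first such $k$ and differentiate along $\mathbf e$ in $x_k$. By \eqref{eq:link}, $\norm{\nabla F(x)}\ge1$.

\textbf{Step 2: Local functions and oracles.} Let $b_{k,i}$ be the maximum of $N_i(t_{k-1},u)$ over $u\in[t_{k-1},t_k)$ with $u\le t$, or zero if there is no such $u$. When there is such a $u$, a single one attains the maxima for all $i$. So the counts $(b_{k,i})_i$ have effective batch less than $\max\{c_2S,1\}$. A nonzero effective batch is at least one. Hence some split $\pi_k$ satisfies
\begin{equation}\label{eq:split}
\sum_i\pi_{k,i}^2b_{k,i}\le c_2S.
\end{equation}
Set $F_i=\sum_k\pi_{k,i}\Upsilon(\rho_{k-1},\rho_k)$, so that $F=\frac1n\sum_iF_i$.

Let $\operatorname{prog}(x)$ be the index of the last nonzero node, or zero if $x=0$. Worker $i$ returns $\nabla F_i(x)$ with the following modification. For $k\ge\operatorname{prog}(x)$, each entry of the $x_k$-gradient of link $k$ is multiplied by $\xi/p_{k,i}$. The \emph{masks} $\xi\sim\mathrm{Bernoulli}(p_{k,i})$ are independent, and
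\[
1-p_{k,i}=(1+256\pi_{k,i}^2/\sigma^2)^{-1}.
\]
Links with $\pi_{k,i}=0$ are absent. By \eqref{eq:link}, at most two masked vectors are nonzero, and the one for link $k$ has squared norm at most $8\pi_{k,i}^2$. So the oracle is unbiased, with variance at most $\sigma^2/16$. In the homogeneous setup all workers have the same oracle.

\textbf{Step 3: Progress.} Draw in advance, for each $(k,i)$, a list of $b_{k,i}$ mask vectors for link $k$. Use them in order for the computations of worker $i$ that start and finish in $[t_{k-1},t_k)\cap[0,t]$. Let $\mathcal E$ be the event that, for every $k$, at most $D/2$ coordinates have a mask equal to one in these lists.

Call a node \emph{open} once more than $D/2$ of its coordinates are discovered. While node $k$ is not open, all points of the algorithm have $\rho_k\le1$. By \eqref{eq:link} and induction over the deliveries, no later coordinate is discovered during this time. Moreover, coordinates of node $k$ are discovered only through masks equal to one.

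On $\mathcal E$, node $k$ is not open at any time $u<t_k$ with $u\le t$. Indeed, by induction on $k$, computations started before $t_{k-1}$ discover nothing in node $k$. Those started later and delivered by time $u$ use the lists above. So on $\mathcal E$, if $t<t_{K_0}$, every point up to time $t$ has $\rho_{K_0}\le1$ and $\norm{\nabla F}\ge1$. This includes the output.

By \eqref{eq:split}, a given coordinate has only zero masks with probability at least $\exp(-256c_2(1+\Lambda/K))$. Take $c_2\le1/2048$.
\begin{itemize}
\item If $\Lambda\ge K$, let $D=1$. Then $\Prob(\mathcal E)\ge e^{-512c_2\Lambda K_0/K}\ge e^{-\Lambda/4}$.
\item If $\Lambda<K$, each coordinate independently has a nonzero mask with probability at most $1/4$. By Hoeffding's inequality, $\Prob(\mathcal E)\ge1-K_0e^{-D/8}\ge0.9\ge e^{-\Lambda/4}$ for large $D$.
\end{itemize}
This proves (a). The remark after Theorem~\ref{th:lowhet} follows from the rescaling at the start of the proof of Lemma~\ref{lem:rot}.

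\subsection{Part (b)}

Put $s=t_{K_0}$, $J_0=\flr{c_1J}$ and $R_0=c_2R$, and fix a split $\pi$. If $t<s$ or $J_0=0$, part (a) applies. So assume that $t\ge s$ and $J_0\ge1$. Then $H^\pi_{R_0}(s,t)<J_0$.

\textbf{Step 1: The doors.} Let $m=\ceil{2e^{4J_0}}$ and $\ell=m^5$. Choose the following functions, where $W,\beta,Z$ are smooth with universally bounded second derivatives.
\begin{itemize}
\item $W$ is convex, $W=0$ on $(-\infty,0]$, and $W'=4$ on $[1,\infty)$.
\item $0\le\beta\le1$, $\beta=1$ on $[0,2]$, $|\beta'|\le1/10$, and $\beta$ is supported in $(-20,20)$.
\item $Z=0$ on $(-\infty,1]$, $0\le Z'\le2$, $Z'=2$ on $[2,\ell(40m+1)]$, and $Z'=0$ beyond $\ell(40m+1)+1$.
\item $h(0)=0$ and $h'(y)=2m^2\min\{(y-1)_+,1\}$.
\end{itemize}
Add variables $z\in\R$ and $y\in\R^m$, and write $\bar z=z/\ell$ and $\bar y=y/\ell$. For $\theta\in[0,1]^m$, define
\begin{align*}
F_\theta&=F(x)+\Upsilon(\rho_{K_0},z)-Z(z)+\ell\sum_{a=1}^m\big[W(\bar z-40a-h(\bar y_a))+P(\bar y_a)\big]+\sum_{a=1}^m\theta_a\varphi_a,\\
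\varphi_a&=-\ell\,\beta(\bar z-40a)\,\Phi(\bar y_a).
\end{align*}
A point is \emph{at door $a$} if $|\bar z-40a|<20$. It is at no more than one door. The gradient $\nabla\varphi_a$ vanishes away from door $a$, and $\norm{\nabla\varphi_a}^2\le2$.

Each of the $m$ terms containing $W$ is $O(m^4/\ell)$-smooth, so $F_\theta$ is $O(1)$-smooth. Its initial gap is $O(K_0+m^6)$. For small $c_1$ we have $m^6=O(\sqrt K)$, so the gap is as small a fraction of $K$ as Lemma~\ref{lem:rot} requires.

The inner product of $\nabla F_\theta$ with $(x,z,y)$ is bounded below. For the terms containing $W$, note that $W'>0$ implies $\bar z-\bar y_ah'(\bar y_a)\ge h(\bar y_a)-\bar y_ah'(\bar y_a)\ge-3m^2$. The other terms are treated as in part (a).

\begin{lemma}\label{lem:door}
Suppose that $y_{a^*}=0$ for some $a^*$ and that $\norm{\nabla F_\theta}<1$. Then the point is at a door $a$ with $\theta_a<1$.
\end{lemma}

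\begin{proof}
For $\bar z\le20$, the two sums do not depend on $z$. So \eqref{eq:link} gives $\rho_k\ge2$ for all $k$, and then $z>2$. If $\bar z\le20$, then $\partial_zF_\theta\le-2$. Hence $\bar z>20$.

Let $W_a'=W'(\bar z-40a-h(\bar y_a))$. Then $\partial_zF_\theta$ is within $1/2$ of $\sum_aW'_a-Z'(z)$. So every $W_a'$ is less than $4$, and $\bar z-40a-h(\bar y_a)<1$ for all $a$. For $a=a^*$ this shows that $Z'(z)=2$. Therefore $W'_a>1/(2m)$ for some $a$. For this $a$,
\[
\partial_{y_a}F_\theta=-W_a'h'(\bar y_a)+P'(\bar y_a)-\theta_a\beta(\bar z-40a)\Phi'(\bar y_a)
\]
is a sum of three nonpositive terms, so each of them exceeds $-1$. The first two give $-1<\bar y_a<1+1/m$. Thus $h(\bar y_a)<1$ and $0<\bar z-40a<2$. The third term then equals $-\theta_a$.
\end{proof}

\textbf{Step 2: The oracle.} Worker $i$ holds its part of the chain as before. It also holds $\pi_i\sum_a\theta_a\varphi_a$ and all remaining terms of $F_\theta$. It returns the gradient of the remaining terms exactly.

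Call $\mu=\pi_i^2$ the \emph{mass} of a computation of worker $i$, and put $p_i=32\mu/\sigma^2\le1/2$. At door $a$, if $\mu>0$, the worker draws an independent \emph{bit} $\zeta\sim\mathrm{Bernoulli}(\theta_ap_i)$ and adds $\zeta\pi_i\nabla\varphi_a/p_i$ to its answer. This is unbiased and adds at most $\sigma^2/16$ to the variance.

The answers depend on $\theta$ only through the law of the bits. Since $h'(0)=P'(0)=0$, the coordinate $y_a$ can be discovered only by a bit equal to one at door $a$. On $\mathcal E$, the argument of part (a) shows that computations started before $s$ have $z=0$. So they are at no door.

Condition on the seed and on all masks of the chain, and assume $\mathcal E$. The run up to time $t$ is now a function of the bits. Its possible histories are the leaves of a finite binary tree.

\textbf{Step 3: Scores.} The \emph{level} of a time $u\in[s,t]$ is $\flr{H^\pi_{R_0}(s,u)}\in\{0,\dots,J_0-1\}$. It is nondecreasing in $u$. Appending an interval to a partition shows that, for times $u\le u'$ of levels $j\le j'$,
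\begin{equation}\label{eq:mass}
B^\pi(u,u')\le R_0e^{j'-j+1}.
\end{equation}
Consider a computation at a door that starts at level $j$ and is due by time $t$, at level $j'$. We \emph{register} it as follows.
\begin{itemize}
\item If $j'=j$, it is registered just before its delivery, provided that it is delivered.
\item If $j'>j$, it is registered after all events of level $j$ and before all later events, provided that it has not been stopped by then.
\end{itemize}
Its \emph{weight} is $\mu e^{-2j'}$. The \emph{score} $w_a$ is the total weight registered so far at door $a$. Every computation at a door that is delivered by time $t$ is registered before its bit is drawn.

For fixed $(j,j')$, the registered computations of one worker do not overlap when extended to their due times. For $j'=j$ they are all delivered, and for $j'>j$ there is at most one. By \eqref{eq:mass}, their mass summed over all workers is at most $R_0e^{j'-j+1}$.

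Let $A_{a,j}$ be the total weight ever registered at door $a$ by computations started at levels $j$ or higher. On every history,
\begin{equation}\label{eq:future}
\sum_aA_{a,j}\le\sum_{i\ge j}\sum_{j'\ge i}R_0e^{j'-i+1-2j'}\le5R_0e^{-2j}.
\end{equation}

\textbf{Step 4: An auxiliary law.} Let $w_0=R_0e^{-3J_0}/J_0$ and $M=\ceil{e^{J_0}}$, and put
\[
\chi(w)=\frac1M\Big\lfloor M\min\Big\{1,\frac{\log_+(w/w_0)}{J_0}\Big\}\Big\rfloor.
\]
Under the law $Q$, a bit of worker $i$ at door $a$ equals one with probability $\chi(w_a)^2p_i$, where $w_a$ is the current score.

To each complete history assign $\chi_a^*=1$ if the output is at door $a$, and $\chi^*_a=\chi(\text{final }w_a)$ otherwise. Set $\theta_a^*=(\chi_a^*)^2$. The vector $\theta^*$ lies in the fixed set $\mathcal T=\{(k/M)^2:0\le k\le M\}^m$.

By \eqref{eq:future}, at most $5R_0/w_0=5J_0e^{3J_0}<m$ doors ever have a score above $w_0$. So on every history of positive $Q$-probability, some $y_a$ stays undiscovered. By Lemma~\ref{lem:door}, the output of such a history satisfies $\norm{\nabla F_{\theta^*}}\ge1$.

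We claim that on every history
\begin{equation}\label{eq:cost}
\sum_{\text{bits}}\mu\,(\chi_a^*-\chi(w_a))^2\le43R_0/J_0,
\end{equation}
where $a$ is the door of the bit and $w_a$ is the score when the bit is drawn.

At the door of the output, only bits drawn while $w_a<w_0e^{J_0}$ contribute. Their total mass is at most $w_0e^{3J_0}=R_0/J_0$.

Now fix another door $a$ and a level $j$. Let $\mu_1,\mu_2,\dots$ be the masses of the bits drawn at this door and level, in order. At the $k$th of them, $w_a\ge e^{-2j}(\mu_1+\dots+\mu_k)$. Every computation registered later started at level $j$ or higher. So the final score is at most $w_a+A_{a,j}$, and
\[
(\chi_a^*-\chi(w_a))^2\le\frac2{J_0^2}\log^2\Big(1+\frac{e^{2j}A_{a,j}}{\mu_1+\dots+\mu_k}\Big)+\frac2{M^2}.
\]
For $A\ge0$, monotonicity gives
\[
\sum_k\mu_k\log^2\Big(1+\frac A{\mu_1+\dots+\mu_k}\Big)\le A\int_0^\infty\log^2(1+1/x)\,dx\le4A.
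\]
Summing over $a$ and $j$ and using \eqref{eq:future}, the logarithmic terms contribute at most $40R_0/J_0$. The total mass of all bits is at most $B^\pi(s,t)\le R_0e^{J_0}$, so the terms $2/M^2$ contribute at most $2R_0/J_0$. This proves \eqref{eq:cost}.

\textbf{Step 5: Change of measure.} Let $P_\theta$ be the law of the history on the instance $F_\theta$. Let $E_\theta$ be the set of histories of positive $Q$-probability with $\theta^*=\theta$. Along such a history, each bit has success probabilities $q\le p\le1/2$ under $Q$ and $P_\theta$. If $p=0$, the bit is zero under both laws. Otherwise,
\[
\frac{q^2}p+\frac{(1-q)^2}{1-p}=1+\frac{(p-q)^2}{p(1-p)}\le e^{8(\sqrt p-\sqrt q)^2}=\exp\Big(\frac{256\mu(\chi^*_a-\chi(w_a))^2}{\sigma^2}\Big).
\]
By \eqref{eq:cost}, the product of these factors along the history is at most $\exp(CR_0/(\sigma^2J_0))$. Since $J\le2J_0/c_1$, this is at most $e^{\Lambda/4}$ for small $c_2$.

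At each vertex of the tree, the numbers $q^2/p$ and $(1-q)^2/(1-p)$, divided by their sum, are transition probabilities. Their products over the leaves in $E_\theta$ therefore sum to at most one. Hence $\sum_{\omega\in E_\theta}Q(\omega)^2/P_\theta(\omega)\le e^{\Lambda/4}$. By the Cauchy--Schwarz inequality, $P_\theta(E_\theta)\ge e^{-\Lambda/4}Q(E_\theta)^2$. Since $\sum_\theta Q(E_\theta)=1$,
\[
\frac1{|\mathcal T|}\sum_{\theta\in\mathcal T}P_\theta(E_\theta)\ge\frac{e^{-\Lambda/4}}{|\mathcal T|^2}\ge e^{-\Lambda/2}.
\]
The last step holds for small $c_1$, because $\log|\mathcal T|=m\log(M+1)\le Ce^{5J_0}$, while $\Lambda\ge e^{J_0/c_1-1}$ and $J_0\ge1$.

Finally, average over the seed and the masks, and use $\Prob(\mathcal E)\ge e^{-\Lambda/4}$. For some fixed $\theta\in\mathcal T$, the output has $\norm{\nabla F_\theta}\ge1$ with probability at least $e^{-3\Lambda/4}$. \qed

\section{Proof of Theorem~\ref{th:cliff}}

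Let $G=\flr{c\sqrt K}\ge4$ for a small $c$, and let $N=\sum_iN_i(0,t)$. Take a smooth probability density $\psi$ supported in $[1,2]$. Define a $G^2$-periodic function $A$ by $A(0)=0$ and $A'(z)=-1+G\psi(z/G)$ on $[0,G^2]$. This is possible because $A'$ integrates to zero over that interval.

Let $\beta:\R\to[0,1]$ be $G^2$-periodic, with universally bounded first and second derivatives. On $[0,G^2]$, let it equal one on $[G,2G]$ and vanish outside $(0,3G)$. For offsets $o\in\{0,G,\dots,(G-1)G\}$, define on $\R^2$
\[
F_o(z,y)=A(z-o)+\beta(z-o)\tanh y.
\]
This function is $O(1)$-smooth, its initial gap is $O(G^2)$, and $y\,\partial_yF_o\ge0$. At $y=0$ its gradient has norm at least one, since either $\beta=1$ or $A'=-1$.

Let $g_0=(-1,0)$. The vector $\nabla F_o-g_0$ has norm $O(G)$, and at any given point it is nonzero for at most three offsets. The oracle returns $g_0+(\xi/p)(\nabla F_o-g_0)$, where $\xi\sim\mathrm{Bernoulli}(p)$ and $1-p=(1+K/\sigma^2)^{-1}$. It is unbiased, and its variance is $O(G^2\sigma^2/K)\le\sigma^2/8$.

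Fix the seed of a zero-respecting algorithm to which $z$ is public. Consider the run in which every answer is $g_0$. All its points have $y=0$. Let $N_o$ count its deliveries at points with $\nabla F_o\ne g_0$. On the instance $F_o$, this run has probability $(1-p)^{N_o}$.

The mean of $N_o$ over the offsets is at most $3N/G$. By Jensen's inequality, the mean of $(1-p)^{N_o}$ is at least $\exp(-3N\log(1+K/\sigma^2)/G)$, which is at least $e^{-\Lambda/2}$ for small $c_3$. Average over the seed, fix the best offset, and apply Lemma~\ref{lem:rot}. \qed

\section{Auxiliary Lemmas}

The first lemma uses the median of means \cite{NY} and combines confidence levels in the manner of \cite{DLLO}.

\begin{lemma}\label{lem:est}
From computations at $x$ with effective batch $B\ge1$, one can form an estimate $\hat g$ such that, for all $r>0$,
\[
\Prob(\norm{\hat g-\nabla f(x)}>r)\le C\min\Big\{1,\Big(\frac{\sigma^2}{Br^2}\Big)^{3/4}\Big\}e^{-cB\phi(r)}.
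\]
\end{lemma}

\begin{proof}
First fix $r$. Put $b=B/\nu^2$ and $\alpha=\nu^2r^2/\sigma^2$, so that $B\phi(r)=b\log(1+\alpha)$. The usual average has error above $r$ with probability at most $\min\{1,1/(b\alpha)\}$. Let $G=\flr{b\min\{1,\alpha/400\}}$.

If $G\ge1$, divide the data into $G$ equal groups, discarding remainders. In the heterogeneous setup do this for each worker, which has at least $b$ samples. Each group average has variance at most $2G\sigma^2/B$. Choose a group average that is within $2r/3$ of more than half of them, or any one if there is none. Its error is at most $r$ unless at least half of the groups have error above $r/3$. This has probability at most $(72G/(b\alpha))^{G/2}$. Considering $\alpha\le400$ and $\alpha>400$ separately, this is at most $e^{-cb\log(1+\alpha)}$.

If $G=0$, then $b\alpha<400$ or $b<1$. In the first case $(1+\alpha)^{-b}\ge e^{-400}$, and in the second $(1+\alpha)^{-b}\ge1/(1+b\alpha)$. So the usual average fails with probability at most $C(1+\alpha)^{-b}$.

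Take the estimator with the better bound, and use $\min\{u,v\}\le u^{3/4}v^{1/4}$. This gives $\hat g_r$ whose error exceeds $r$ with probability at most $C(\sigma^2/(Br^2))^{3/4}e^{-cB\phi(r)}$.

Now let $r_j=2^j\sigma/\sqrt B$ for $j\ge0$. Output $\hat g_{r_j}$ for the least $j$ such that $\norm{\hat g_{r_j}-\hat g_{r_l}}\le2r_l$ for all $l\ge j$. Such a $j$ exists almost surely, by the Borel--Cantelli lemma. If $\hat g_{r_l}$ has error at most $r_l$ for all $l\ge k$, then $j\le k$ and the output has error at most $3r_k$. The union bound over $l\ge k$ is dominated by a geometric series. With \eqref{eq:phi}, this proves the claim for $r\ge3\sigma/\sqrt B$. For smaller $r$ it is trivial, since $B\phi(r)\le9$.
\end{proof}

The second lemma adapts the random rotation and soft projection of \cite{CDHS,ACD}.

\begin{lemma}\label{lem:rot}
Consider a finite family of instances $F=\frac1n\sum_iF_i$ in variables $(w,u)\in\R^{p_0}\times\R^p$, with unbiased oracles of variance at most $\sigma^2/8$. Suppose that $F$ is $C_*$-smooth, $F(0)-\inf F\le K/(8C_*)$, every $\nabla F_i$ is bounded and Lipschitz, and $\ip{\nabla_uF}u$ is bounded below. The coordinates $w$ are \emph{public}: they count as discovered from the start.

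For every algorithm $A$, time $t$ and $\gamma>0$, there is a randomized zero-respecting algorithm $A'$ with the following property. Suppose that on some member, with probability $\alpha$, all computations of $A'$ delivered by time $t$ are at points with $\norm{\nabla F}\ge1$. Then on some admissible instance, $A$ visits no stationary point by time $t$ with probability at least $\alpha-\gamma$. The same holds for outputs. Homogeneous families give homogeneous instances.
\end{lemma}

\begin{proof}
Replace $F_i$ by $8C_*F_i(\cdot/(4C_*))$ and rescale the oracles $G_i$ accordingly. Now $F$ is $\frac12$-smooth, its gap is at most $K$, the variance is at most $\sigma^2/2$, and the gradient threshold is $2$. All parameters below are chosen uniformly over the family.

\emph{The function.} Choose $\lambda\in(0,1/4]$ with $2\lambda\ip{\nabla_uF}u\ge-1$ everywhere. Let $\Pi:\R^d\to\R^d$ be a smooth, radial, $1$-Lipschitz map that is the identity on the ball of radius $r$, has norm at most $2r$, and has second derivative $O(1/r)$. For $U\in\R^{d\times p}$ with orthonormal columns, set
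\[
f_i(w,x)=F_i(w,u)+\tfrac\lambda2\norm x^2,\qquad u=U^\top\Pi(x).
\]
For large $r$, independent of $d$, the average $f$ is $1$-smooth, has gap at most $K$, and satisfies $\norm{\nabla f}\ge2$ when $\norm x\ge r$. When $\norm x<r$,
\begin{equation}\label{eq:rot}
\norm{\nabla f}^2\ge\norm{\nabla_wF}^2+\norm{\nabla_uF+\lambda u}^2\ge\norm{\nabla F(w,u)}^2-1.
\end{equation}

\emph{The oracle.} Let $u^\eta$ be $u$ with all entries of absolute value at most $\eta$ set to zero. With an independent $\xi'\sim\mathrm{Bernoulli}(q)$, put
\[
v=G_i(w,u^\eta;\xi)+\frac{\xi'}q\big(\nabla F_i(w,u)-\nabla F_i(w,u^\eta)\big),
\]
and return $(v_w,\ D\Pi(x)^\top Uv_u+\lambda x)$. This oracle is unbiased. Let $N=\sum_iN_i(0,t)$, and choose $q$ with $Nq\le\gamma/2$. Then choose $\eta\le1/\sqrt p$ so small that the variance is at most $\sigma^2$.

\emph{The coupling.} The algorithm $A'$ draws a uniformly random $U$ and simulates $A$. It replaces each point $(w,x)$ by $(w,u^\eta)$ with the undiscovered coordinates erased. It converts each answer $v$ by the formula above. The simulation agrees with the true run of $A$ as long as all $\xi'$ vanish and the erasure changes no relevant point.

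The relevant points are the output and the points in progress at some delivery. There are at most $nN+1$ of them. The algorithm learns nothing between consecutive deliveries. So each relevant point, and the fact that it is relevant, is determined by the simulated history before that point is chosen.

This history involves $U$ only through its discovered columns. Given the history and these columns, each undiscovered column $U_j$ is uniform on the unit sphere of a subspace of dimension at least $d-p$. Hence
\[
\Prob\big(|\ip{U_j}{\Pi(x)}|>\eta\big)\le\frac{4r^2}{\eta^2(d-p)}.
\]
For large $d$, a union bound shows that the two runs agree with probability at least $1-\gamma$.

When they agree, $\norm{\nabla F(w,u^\eta)}\ge2$ implies $\norm{\nabla F(w,u)}\ge3/2$. Then $\norm{\nabla f(w,x)}>1$, by \eqref{eq:rot} or by the bound for $\norm x\ge r$. Averaging over $U$ gives a fixed instance.
\end{proof}

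\section{Proof of Examples}

For constant speeds, let $\tau_*(b)=t_1(b)$. Then $t_k(b)=k\tau_*(b)$ and $\tau_*(qb)\le\ceil q\tau_*(b)$. The proofs of Examples~5.4 and 6.5 in \cite{T25} show that $\tau_*(b)=\Theta(\tau(b))$ in the homogeneous setup, and that $\tau_*(b)=\Theta(\max_iv_i^{-1}+bn^{-2}\sum_iv_i^{-1})$ in the heterogeneous one. This gives the visiting times in Examples~\ref{ex:fixed} and \ref{ex:het}.

If $\flr{c_1J}=0$, then $J=O(1)$ and $R=O(KS)$, so the selection terms are dominated by the search terms. In the lower bounds below we therefore assume $\flr{c_1J}\ge1$.

\begin{proof}[Proof of Example~\ref{ex:fixed}]
For the upper bound, use $\ceil{C_1J/h}$ intervals with effective batch at least $C_2Re^h$.

For the lower bound, consider an interval with $h_k=\log(B_k/(c_2R))>0$, and let $h_k'$ be the point of $[1,J]$ nearest to $h_k$. The interval has length at least
\[
c\,\tau(Re^{h_k'})\ge c\,h_k'\min_{1\le h\le J}\tau(Re^h)/h.
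\]
If $\sum_kh_k\ge\flr{c_1J}$, then also $\sum_kh'_k\ge\flr{c_1J}$. Summing the lengths proves the formula. For unit speeds, $\tau(b)=1+b/n$, so the second term lies between $JR/n$ and $J+eJR/n$, and $J\le K$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:one}]
With one worker, only the number $\flr{V_1(t)}$ of available gradients matters. So we may take $v_1\equiv1$.

\emph{Lower bound.} Theorem~\ref{th:low}(a) gives $\Omega(K+\sigma^2K+\sigma^2\Lambda)$, and Theorem~\ref{th:cliff} gives $\Omega(\Lambda\sqrt K/\phi(\sqrt K))$. If $\sigma^2\ge64$, then Theorem~\ref{th:low}(b) and $H_{c_2R}(s,t)\le(t-s)/(c_2R)$ give $\Omega(\sigma^2\Lambda J^2)$ for returning. If $\sigma^2<64$, this term is dominated by the previous one, because $\sigma^2J^2\phi(\sqrt K)=O(\log^3K)=O(\sqrt K)$.

\emph{Upper bound.} By Step~1 of Appendix~\ref{sec:up}, the search needs $O(K+\sigma^2K+\Lambda\kappa)$ gradients. The ratio $r/\phi(r)$ is $O(\sigma^2)$ for $1\le r\le10\sigma$, and it is increasing for $r\ge10\sigma$. So $\kappa=O(\sigma^2+\sqrt K/\phi(\sqrt K))$, which proves the bound for visiting.

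Halving the list in each round satisfies \eqref{eq:sel} with $O(m_0+\Lambda J^2/\phi(1))$ gradients in total, and $m_0=O(K)$. If $\sigma\ge1$, then $1/\phi(1)\le2\sigma^2$. If $\sigma<1$, then $\phi(\sqrt K)\le\log K+\phi(1)=O(\phi(1)\log K)$, so $J^2/\phi(1)=O(\sqrt K/\phi(\sqrt K))$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:het}]
For the upper bound, use $\ceil{C_1J}$ intervals with effective batch at least $eC_2R$, and note that $J\le K$.

For the lower bound, take $\pi_i=nv_i^{-1}/\sum_jv_j^{-1}$. Then $B^\pi(s,t)\le(t-s)n^2/\sum_jv_j^{-1}$. Since $\log_+x\le x$, the inequality $H^\pi_{c_2R}(s,t)\ge\flr{c_1J}$ forces $t-s=\Omega(RJn^{-2}\sum_jv_j^{-1})$. Adding the search time completes the proof.
\end{proof}

\end{document}
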